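# Some-Pairs Problems Near the All-Pairs Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A some-pairs problem has two sets of $n$ inputs and $m$ outputs, each depending on one input from each set. With reducers of size $q$, the all-pairs MapReduce algorithm solves any such problem at replication rate $k=n/q$. Ullman and Ullman showed that this rate is optimal in the worst case, up to a constant factor, once $m$ is about $n^2(\ln k)/q$. We determine how much can actually be saved. Write $m=cn^2(\ln k)/q$, and assume that $k$ is an integer tending to infinity, $m=o(n^2)$, and $c\ge 2.2$. For fixed $c$, the optimal worst-case rate is $(\rho+o(1))k$, where $\rho=c\ln(1/\rho)$. For $c\to\infty$, the optimal saving over the all-pairs algorithm is asymptotic to $k/c$ when $c=o(k)$, and to half that amount when $c/k\to\infty$. The lower bound counts entire mapping schemas, using the fact that a reducer which avoids overlapping the others takes only half as long to describe.

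## 1 Introduction

In the model of Afrati, Das Sarma, Salihoglu and Ullman [1], a one-round MapReduce algorithm trades the size of its reducers against the number of copies it makes of each input. Ullman and Ullman [2] studied this tradeoff for arbitrary problems whose outputs each depend on two inputs. They showed that one of two simple algorithms is always close to optimal in the worst case. We ask exactly how far the first of these, the all-pairs algorithm, can be improved.

### 1.1 Some-Pairs Problems as Covering Problems

A *some-pairs problem* consists of two input sets $X$ and $Y$, each of size $n$, and a set of $m$ pairs in $X\times Y$, the *outputs*. Two inputs that form an output are *neighbors*. A *rectangle* is a set $S\times T$ with $S\subseteq X$ and $T\subseteq Y$, and a *reducer* is a rectangle with $|S|,|T|\le q$. A *mapping schema* is a list of reducers, and it solves the problem if it covers every output. Its *replication rate* is
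$$r=\frac1{2n}\sum_{S\times T}(|S|+|T|).$$
Let $R(n,m,q)$ be the largest optimal rate among problems with $m$ outputs.

We assume throughout that $k=n/q$ is an integer. Algorithm A of [2] cuts each input set into groups of $q$ and uses one reducer for each pair of groups, so its rate is $k$. Algorithm B uses one reducer per output, at rate $m/n$. We measure the number of outputs by a parameter $c$:
$$m=cN,\qquad N=\frac{n^2\ln k}{q}=k^2q\ln k .$$
For $c\ge1+1/\ln k$, the lower bound of [2] is $k/18$, or $k/3$ when all reducers are full.

### 1.2 The Optimal Saving

Let $\rho(c)\in(0,1)$ be the solution of $\rho=c\ln(1/\rho)$, and put $\sigma(c)=1-\rho(c)$. In terms of Lambert's function, $\rho(c)=cW(1/c)=e^{-W(1/c)}$. Since $W$ is concave and increasing, $\sigma$ is convex and decreasing, and $c\,\sigma(c)$ increases to 1.

**Theorem 1.1.** *Suppose that $k=n/q$ is an integer tending to infinity, $m=o(n^2)$, and $c\ge2.2$. Then*
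$$R(n,m,q)=\begin{cases}k-(1+o(1))\,\sigma(c)\,k&\text{if }c=o(k),\\[2pt] k-(\tfrac12+o(1))\,k/c&\text{if }c/k\to\infty .\end{cases}$$
*When $c=\Theta(k)$, the saving $k-R(n,m,q)$ is between $(\frac12-o(1))k/c$ and $(1+o(1))k/c$. The lower bounds on the rate hold for a random problem with probability $1-o(1)$.*

**Example 1.2.** At $c=3$, $10$ and $100$, the worst-case rates are asymptotically about $0.773k$, $0.913k$ and $0.990k$. Even in the last case, the theorem identifies the one percent that can be saved.

### 1.3 Expansion and Counting

The lower bounds of [1, 2] limit the number of outputs that a single reducer can cover. Optimizing the Chernoff estimate in that argument gives about $0.59k$ at $c=10$. For large $c$ it leaves room for a saving of order $k/\sqrt c$, whereas the true order is $k/c$.

The closest other work is by Greiner and Jacob [3]. They determine the worst-case I/O complexity of multiplying a sparse matrix by a dense one, by finding submatrices that fit in memory and are denser than average. Their bounds hold up to constant factors, as do the bounds of Maheri, Namboodiri and Elia [4] for allocating dense sets of tasks. Janzer, Sudakov and Tomon [5] give nearly sharp bounds on small dense subgraphs in a sparser range. None of these results determines the saving in Theorem 1.1.

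We count whole schemas, as Carter et al. [6] count membership testers. We measure description lengths in nats, so that one of $M$ objects takes $\ln M$ to describe. A full reducer takes about $2q\ln k$. A schema of rate $\rho k$ therefore takes about $2\rho N$, and it covers a random problem with probability at most $\rho^{m}$. This gives roughly $2\rho\ge c\ln(1/\rho)$, or $0.84k$ at $c=10$.

Our main task is to remove the factor 2. We show that a reducer either has a description of about half the usual length or wastes area by overlapping other reducers. For $c\ge2.2$, the waste outweighs the extra freedom.

## 2 Upper Bounds on a Some-Pairs Problem

In Algorithm A, the reducers that an input visits do not depend on its neighbors. We shall instead offer each input many reducers, each of which omits part of $Y$. The input picks one that omits none of its neighbors. This is a covering version of the pigeonhole argument of Kővári, Sós and Turán [7].

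**Theorem 2.1.** *Suppose that $k\to\infty$, $m=o(n^2)$, and $c$ is bounded away from 0. If $c=o(k)$, every problem has a schema of rate at most $k-(1-o(1))\sigma(c)k$. If $c\to\infty$, every problem has a schema of rate at most $k-(\frac12-o(1))k/c$.*

The assumption $m=o(n^2)$ says that $c\ln k=o(q)$. We use the Chernoff–Hoeffding bounds, which also hold for sampling without replacement [8].

### 2.1 Algorithm D

Fix $\eta\le1/20$ with $1/\eta$ a positive integer. We first cover the outputs at a set $V\subseteq X$ of size $vq$, where $v=\Omega(k)$ is an integer. We assume that each member of $V$ has at most $c'k\ln k$ neighbors, where $c'=\Theta(c)$. The algorithm has integer parameters $h<f\le b$ with $b-h\le q$.

1. Order $Y$ randomly and cut it into $M=\lfloor n/b\rfloor$ *blocks* of size $b$. Apply Algorithm A to $V$ and the unused members of $Y$.
2. Call the first $f$ members of a block its *window*. In each window, draw $H=\lceil k^{1-\eta}\rceil$ independent random subsets of size $h$, called *holes*.
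3. In each block, every $x\in V$ picks a hole containing none of its neighbors. If there is no such hole, $x$ *fails* in that block.
4. Cut the inputs that picked a given hole into groups of $q$, leaving at most one partial group. Each full group forms a reducer with the block minus the hole.

Failures and partial groups are handled in Section 2.2.

**Lemma 2.2.** *Suppose that $h/f$ is bounded away from 1 and*
$$c'\,\frac fq\,\ln\frac f{f-h}\le1-4\eta. \tag{1}$$
*For large $k$, a given input fails in a given block with probability at most $k^{-\eta^2c'f/(3q)}+\exp(-k^\eta)$.*

*Proof.* The expected number of its neighbors in the window is at most $\mu=c'(f/q)\ln k$. The number exceeds $\Delta=(1+\eta)\mu$ with probability at most $e^{-\eta^2\mu/3}$. Otherwise, since $\Delta=o(f)$, each hole avoids these neighbors with probability at least
$$\Bigl(1-\frac h{f-\Delta}\Bigr)^{\Delta}=\exp\Bigl(-(1+o(1))\,\Delta\ln\frac f{f-h}\Bigr)\ge k^{-1+2\eta}.$$
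All $H$ holes then meet the neighbors with probability at most $\exp(-k^\eta)$. ∎

### 2.2 Analysis of Algorithm D

Define the *cost* of $V$ to be the total number of inputs sent to its reducers, divided by $2|V|$. Algorithm A has cost $k$. By passing to subsequences, it is enough to treat three cases.

**Case 1: $c$ is bounded.** Let $\rho'=\rho(c'/(1-4\eta))$, $b=f=\lfloor q/\rho'\rfloor$ and $h=b-q$. Then (1) holds, and the failure probability is $o(1)$. Fix an outcome with $o(kn)$ failures in all. In each block, cover the failures and partial groups by Algorithm A. The total number of reducers is at most $Mv+o(k^2)=(\rho'+o(1))kv$. The cost is thus at most $k-(1-4\eta-o(1))\sigma(c')k$.

In the other two cases $c\to\infty$, and we take
$$h=\lfloor(1-5\eta)q/c'\rfloor,\qquad f=10h/\eta^2 .$$
Then $h\to\infty$ and $f=o(q)$. The left side of (1) is at most $(1-5\eta)f/(f-h)\le1-4\eta$. The failure probability is $o(k^{-2})$, so we can fix an outcome in which fewer than $q$ inputs ever fail.

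**Case 2: $c\to\infty$ and $c=o(k)$.** Let $b=q+h$. Choose $Z\subseteq V$ of size $(H+1)q$ containing every input that ever fails, and let only $V\setminus Z$ pick holes. In each block, fill up the partial groups with members of $Z$. The rest of $Z$ then divides into full groups, which may use any hole. This takes $v$ reducers per block, and
$$M\le k-(1-5\eta-o(1))k/c'.$$
Step 1 takes at most $2v$ further reducers. Any output still uncovered joins $Z$ to a window, and Algorithm A covers those with $(H+1)\lceil Mf/q\rceil$ reducers. Both amounts are $o(kv/c')$. The cost is at most $k-(1-5\eta-o(1))k/c'$.

**Case 3: $c\to\infty$, with no further restriction.** Let $b=q$. In each block, the number of inputs outside full groups is a multiple of $q$ and is at most $(H+1)q$. Send these inputs, in groups of $q$, to reducers holding the whole block. There are $kv$ reducers, and all but $o(kv)$ of them receive only $2q-h$ inputs. The cost is at most $k-(1-5\eta-o(1))k/(2c')$.

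*Proof of Theorem 2.1.* Let $d=m/n=ck\ln k$. For $1\le j\le\eta^{-2}$, put in class $j$ the members of $X$ whose degree is in $((j-1)\eta d,\,j\eta d]$. Inputs of degree 0 go in class 1. Set aside the inputs of degree above $d/\eta$ and all classes with fewer than $\eta^3n$ members. Also set aside fewer than $q$ members of each other class, so that its size is divisible by $q$. At most $3\eta n$ inputs are set aside, and we cover them by Algorithm A.

Apply Algorithm D to class $j$ with $c'=j\eta c$. For large $k$, its cost is at most $k-(1-6\eta)\tau\sigma(c')k$, where $\tau=1$ in Cases 1 and 2 and $\tau=\frac12$ in Case 3. The average of $c'$ over the retained inputs is at most $(1+O(\eta))c$. Since $\sigma$ is convex and decreasing and $c\sigma(c)$ is increasing, the overall saving is at least $(1-O(\eta))\tau\sigma(c)k$. Now let $\eta\to0$. ∎

## 3 A Lower Bound on General-Purpose Algorithms

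In this section $k\to\infty$ and $q/\ln k\to\infty$, and all statements are for sufficiently large $k$. We write $\langle\cdot\rangle$ for an average over $X\times Y$. We use Kraft's inequality, which says that the lengths $\ell$ of prefix-free descriptions satisfy $\sum e^{-\ell}\le1$.

### 3.1 Normal Schemas

Call a schema *normal* if it has rate at most $k$ and lists exactly $4k^2$ reducers, some possibly empty. Any schema of rate at most $k$ can be made normal without raising its rate or uncovering a pair. As in [2], repeatedly merge two reducers whose sides are all at most $q/2$. Afterwards all reducers but one receive more than $q/2$ inputs, so there are at most $4k^2$.

For a pair $\omega\in X\times Y$, let $F(\omega)$ be the number of reducers containing it. Let $U$ be the set of covered pairs. Since $|S||T|\le q(|S|+|T|)/2$, we have
$$|U|/n^2\le\langle F\rangle\le r/k. \tag{2}$$

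Put $c_1=11/5$ and $m_1=\lfloor c_1N\rfloor$. The following count is the core of the lower bound.

**Proposition 3.1.** *Fix $\varepsilon>0$, and let $\rho\in[0.7,1]$, possibly depending on $k$. With probability $1-o(1)$, at most*
$$\exp\bigl((\rho+c_1\ln\rho+\varepsilon)N\bigr)$$
*normal schemas of rate at most $\rho k$ cover a sample of $m_1$ independent uniform pairs.*

We prove it by describing the reducers in random batches. The earlier batches supply a function $A$ that signals overlap, and a reducer on which $A$ is small will have a short description.

### 3.2 Describing One Reducer

Fix $0<\eta<1/10$. Call a rectangle *large* if it has at least $k^{\eta-1}n^2$ pairs. For a fixed constant $K$, a *test* is a function $A:X\times Y\to[0,K]$ whose average on every large rectangle exceeds $1-\eta/10$.

**Lemma 3.2.** *Given a test $A$, there is a prefix-free code for reducers in which $S\times T$ has length at most*
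$$(s+t-st+w+4\eta)\,q\ln k,$$
*where $s=|S|/q$, $t=|T|/q$, and $w=q^{-2}\sum_{\omega\in S\times T}A(\omega)$.*

Thus a full reducer on which $A$ vanishes takes about half the usual length. The proof combines the container idea of Kleitman and Winston [9] with sampling in the manner of Arora, Karger and Karpinski [10].

**Claim 3.3.** *There is a family of $n^{O(\ln k)}$ rectangles, called containers, that depends only on $A$ and has the following properties. No container is large. If $|S'|,|T'|\ge\eta^2q$ and $A$ averages at most $1-\eta$ on $S'\times T'$, then some container holds at least a fraction $\eta^2/40$ of $S'\times T'$.*

*Proof.* For $x\in X$, let $u(x)$ be the average of $A(x,\cdot)$ on $T'$. By Markov's inequality, at least a fraction $\eta/2$ of $S'$ has $u(x)\le1-\eta/2$. By Hoeffding's inequality, there is a sample of $O(\ln k)$ members of $T'$ whose average $\hat u(x)$ is within $\eta/8$ of $u(x)$ for all but $n/k^2=q/k$ inputs $x$.

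Let $C=\{x\in X:\hat u(x)\le1-3\eta/8\}$. It contains at least $\eta|S'|/4$ members of $S'$. All but $q/k$ of its members have $u(x)\le1-\eta/4$, so $A$ averages at most $1-\eta/5$ on $C\times T'$.

Let $D$ be the set of $y\in Y$ such that $A(\cdot,y)$ averages at most $1-\eta/10$ on $C$. By Markov's inequality, $D$ contains at least a fraction $\eta/10$ of $T'$. The average of $A$ on $C\times D$ is at most $1-\eta/10$, so $C\times D$ is not large. Finally, $C\times D$ is determined by $A$ and the sample. ∎

*Proof of Lemma 3.2.* Let $\alpha\ge0$ and $j\le q$. A $j$-subset of a known set of size at most $k^\alpha q$ can be described with length $\alpha j\ln k+O(q)$, because the number of such subsets is at most
$$k^{\alpha j}(eq/j)^j\le k^{\alpha j}e^q .$$
If $\min(s,t)<\eta$, it suffices to describe $S$ and $T$ directly as subsets of $X$ and $Y$.

Otherwise put $\theta=w/(st)$. We build a list of containers, initially empty. Let $\alpha(x)$ be the least $\alpha\ge0$ such that $x$ lies in a set of size at most $k^\alpha q$ that is either $X$ or a side of a listed container. Define $\beta(y)$ in the same way. These numbers lie in $[0,1]$. A container has fewer than $k^{1+\eta}q^2$ pairs, so every pair in a listed container satisfies $\alpha(x)+\beta(y)\le1+\eta$.

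Let $\bar\alpha$ and $\bar\beta$ be the averages on $S$ and $T$, and suppose that $\bar\alpha+\bar\beta\ge1+\theta+3\eta$. For $u\in[\eta,1]$ put
$$S_u=\{x\in S:\alpha(x)>u\},\qquad T_u=\{y\in T:\beta(y)>1+\eta-u\}.$$
The integral of $|S_u|/|S|+|T_u|/|T|$ over $[\eta,1]$ is at least $\bar\alpha+\bar\beta-2\eta$. So for some $u$, the two fractions sum to at least $1+\theta+\eta$, and their product is then at least $\theta+\eta$.

It follows that $|S_u|,|T_u|\ge\eta^2q$ and that $A$ averages at most $\theta/(\theta+\eta)\le1-\eta$ on $S_u\times T_u$. This rectangle meets no listed container. Add to the list the container that Claim 3.3 gives for it. This brings a new fraction of at least $\eta^3/40$ of $S\times T$ into listed containers. After at most $40/\eta^3$ additions, therefore, we have $\bar\alpha+\bar\beta<1+\theta+3\eta$.

Now describe the list, with length $O(\ln k\ln n)=o(q\ln k)$. Then describe $S$ and $T$ as unions of $O(1)$ subsets, placing each input in a set that attains its $\alpha$ or $\beta$. The total length is at most $(s\bar\alpha+t\bar\beta+o(1))q\ln k$, and
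$$s\bar\alpha+t\bar\beta\le s+t-st(2-\bar\alpha-\bar\beta)\le s+t-st+w+3\eta. \qquad∎$$

### 3.3 Averages on Large Rectangles

A schema may cover some large regions more heavily than others, and our tests must correct for this. The next lemma supplies a cheap prediction of $F$. It is a weak regularity lemma in the sense of Frieze and Kannan [11], in the form used for outcome indistinguishability by Dwork et al. [12].

Fix an integer $J$, and let $\Pi$ be the set of probability distributions on $\{0,\dots,J\}$.

**Lemma 3.4.** *Fix $\delta>0$ and finitely many bounded functions $\psi:\Pi\times\{0,\dots,J\}\to\mathbb R$. There is a family $\mathcal P$ of $e^{o(N)}$ maps $P:X\times Y\to\Pi$ with the following property. For every $\bar F:X\times Y\to\{0,\dots,J\}$, there is a $P\in\mathcal P$ such that, for each $\psi$, the average of*
$$\psi(P(\omega),\bar F(\omega))-\mathbb E_{j\sim P(\omega)}\,\psi(P(\omega),j)$$
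*on every large rectangle has absolute value at most $\delta$.*

*Proof.* Let $\Lambda$ bound the Euclidean norms of the vectors $\psi(\pi,\cdot)$. Start with a fixed constant map $P$. Suppose the condition fails for $\psi$ on a large rectangle $B$. For each $\omega\in B$, add $\pm(\delta/\Lambda^2)\psi(P(\omega),\cdot)$ to $P(\omega)$, using the sign of the violation. Then project back onto the convex set $\Pi$.

Consider the sum over $\omega$ of the squared distance from $P(\omega)$ to the point mass at $\bar F(\omega)$. It starts at no more than $2n^2$. Expanding the square shows that each step lowers it by at least $\delta^2|B|/\Lambda^2$, since projection cannot increase these distances. There are thus $O(k^{1-\eta})$ steps. Each is specified by $O(n)$ bits, and $nk^{1-\eta}=o(N)$. ∎

We must also control the noise caused by random batching. We use the trace method, as in [13].

**Lemma 3.5.** *Fix a schema and attach independent random labels to its reducers. Let $Z(\omega)$ be random variables of mean zero, bounded by a constant. Suppose that $Z(\omega)$ depends only on the labels of reducers containing $\omega$, and that $Z(\omega)=0$ when $F(\omega)>J$. With probability $1-o(1)$, the average of $Z$ on every large rectangle is $o(1)$, uniformly over schemas and rectangles.*

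*Proof.* Regard $Z$ as an $n\times n$ matrix, and fix an integer $d>2/\eta$. Expand $\mathbb E\operatorname{tr}(ZZ^{\mathsf T})^d$ over closed walks of $2d$ steps that alternate between $X$ and $Y$. A walk contributes only if each of its steps has $F\le J$ and lies in a common reducer with another step.

In such a walk, at least $d$ steps share a reducer with an earlier step, or the same is true of the reversed walk. Fix the direction and the positions of these steps, in $O(1)$ ways, and choose the vertices in order. Each such step ends in one of at most $2dJ$ known reducers, so its endpoint has $O(q)$ choices instead of $n$. Only the last step introduces no new vertex. The expectation is therefore $O(n^{2d}k^{1-d})$.

By Markov's inequality, with probability $1-o(1)$ the operator norm satisfies $\|Z\|\le nk^{1/d-1/2}$. The average on a large rectangle $B$ then has absolute value at most $\|Z\|/\sqrt{|B|}\le k^{1/d-\eta/2}$. ∎

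### 3.4 The Price of Overlap

Fix an integer $L\ge100$. We shall give each reducer an independent uniform label in $\{1,\dots,L\}$, called its *batch*. For $\pi\in\Pi$ define
$$g(z)=\sum_j\pi_jz^j,\qquad\lambda=g'(1),\qquad a=1-g(0),\qquad z_i=1-i/L,$$
and, for $1\le i\le L$,
$$p_i=g(z_{i-1})-g(z_i),\qquad\varphi_i=\frac{g'(z_{i-1})-g'(z_i)}{p_i}.$$
We use $\varphi_i$ only when $p_i>0$. Suppose the number of reducers containing a pair has distribution $\pi$. Then $p_i$ is the probability that the pair is first covered in batch $i$. Given that event, $\varphi_i/L$ is the expected number of times that any one later batch covers it again.

Call $\pi$ *ordinary* if $1/5<\lambda<3$. For ordinary $\pi$ and $1\le b\le L$, put
$$e_b=\min\bigl(\{\lambda\}\cup\{\varphi_i:2\le i<b,\ p_i\ge L^{-2}\}\bigr).$$
For other $\pi$, put $e_b=\lambda$. In both cases $\lambda=e_1\ge\dots\ge e_L\ge0$. Let $\bar e$ be the average of $e_1,\dots,e_L$.

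The quantity $\bar e$ will measure the extra description length caused by overlap. The next lemma weighs it against the covered area $a$.

**Lemma 3.6.** *For each $\pi\in\Pi$ there is a number $\bar a\in[1/6,4]$ such that $a\le\bar a$ and, for every $\rho\in[0.7,1]$,*
$$c_1\ln\bar a+\bar e\le c_1\Bigl(\ln\rho+\frac\lambda\rho-1\Bigr)+\frac{38}L. \tag{3}$$

*Proof.* If $\lambda\le1/5$, take $\bar a=1/5$. If $\lambda\ge3$, take $\bar a=1$. In both cases $\bar e=\lambda$, and the right side of (3) is at least $2.2\lambda-3$, which proves (3).

Now let $\pi$ be ordinary. Since $g$ is convex, the $p_i$ are nonincreasing and
$$g'(z_i)\le Lp_i\le g'(z_{i-1}).$$
If $2\le i<L$ and $p_i\ge L^{-2}$, then $\varphi_i\ge e_{i+1}$, and hence $g'(z_i)\le g'(z_{i-1})/(1+e_{i+1}/L)$. So whenever $p_b\ge L^{-2}$,
$$Lp_b\le\lambda\prod_{i=3}^b(1+e_i/L)^{-1}\le\lambda\exp\Bigl(\frac{11-b\bar e}L\Bigr).$$
The last step uses $\ln(1+x)\ge x-x^2/2$, $e_i\le3$, and $e_1+\dots+e_b\ge b\bar e$.

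Put $I(x)=\int_0^1e^{-ux}\,du$. Summing over $b$ gives
$$a=\sum_bp_b\le1/L+e^{11/L}\lambda I(\bar e).$$
Also $3\ge\lambda I(\bar e)\ge\lambda I(\lambda)=1-e^{-\lambda}\ge1/6$. We may therefore take $\bar a=e^{17/L}\lambda I(\bar e)$. It remains to prove that
$$\ln(\lambda I(x))+x/c_1\le\ln\rho+\lambda/\rho-1\qquad\text{for }0\le x\le\lambda. \tag{4}$$
The left side is convex in $x$, by Hölder's inequality, so we check the endpoints. At $x=0$, (4) says $\ln(\lambda/\rho)\le\lambda/\rho-1$, which is true.

At $x=\lambda$, put $v=1/\rho-5/11$, which lies in $[6/11,1]$. We need $v\lambda-\ln(1-e^{-\lambda})\ge1+\ln(v+5/11)$. The minimum of the left side over $\lambda>0$ is
$$\Phi(v)=(1+v)\ln(1+v)-v\ln v .$$
The required inequality holds at $v=6/11$, where $\Phi(v)=1.0033\ldots$. To compare derivatives, let $u=v+\frac12\in[1,\frac32]$. Since $12u^2\le22u-1$ on this interval,
$$\Phi'(v)=\ln\frac{u+1/2}{u-1/2}\ge\frac1u+\frac1{12u^3}\ge\frac1u+\frac1{u(22u-1)}=\frac1{v+5/11}.$$
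This proves (4). ∎

### 3.5 Counting the Schemas

*Proof of Proposition 3.1.* Choose $L$ and $\eta$ so that $19\eta+38/L\le\varepsilon/2$. Put $K=L^2$ and $\delta=\eta/40$. Choose $J\ge1$ so that
$$L^2j(1-1/L)^{j-1}\le\delta\qquad\text{for all }j\ge J. \tag{5}$$

**The tests.** Consider a normal schema of rate at most $\rho k$, with random batches, and a map $P:X\times Y\to\Pi$ to be chosen shortly. For a pair $\omega$ with $P(\omega)=\pi$, define $A_b(\omega)$ as follows.

- If $e_b=\lambda$, put $A_b(\omega)=1$.
- Otherwise, let $i$ be the least index attaining the minimum that defines $e_b$. Put $A_b(\omega)=1/p_i$ if $\omega$ is first covered in batch $i$, and $A_b(\omega)=0$ if not.

Then $0\le A_b\le K$, and $A_b$ is determined by $P$ and the batches before $b$.

Let $F_b(\omega)$ be the number of reducers in batch $b$ that contain $\omega$. When $F(\omega)=j$, write $\mathbb EA_b(\omega)=\mu_b(\pi,j)$ and $\mathbb E[F_b(\omega)A_b(\omega)]=\nu_b(\pi,j)/L$. In the first case, $\mu_b=1$ and $\nu_b=j$. In the second,
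$$\mu_b=\frac{z_{i-1}^j-z_i^j}{p_i},\qquad\nu_b=\frac{j\,(z_{i-1}^{j-1}-z_i^{j-1})}{p_i}.$$
In both cases, averaging over $j\sim\pi$ gives 1 for $\mu_b$ and $e_b$ for $\nu_b$. In the second case $i\ge2$, so (5) shows that $\mu_b,\nu_b\le\delta$ for $j\ge J$.

Let $\bar F=\min(F,J)$. Choose $P\in\mathcal P$ by Lemma 3.4, applied to the functions
$$\mu_1,\dots,\mu_L,\qquad\frac1L\sum_b\nu_b,\qquad j,\qquad\frac{\mathbf 1[j\ge1]}{\bar a(\pi)} .$$
These functions do not depend on the schema, so neither does $\mathcal P$. From now on, regard $\lambda$, $a$, $\bar a$ and $\bar e$ as functions of $\omega$ through $P(\omega)$.

Put $Z_b=(A_b-\mathbb EA_b)\mathbf 1[F\le J]$. At every pair,
$$A_b\ge\mu_b(P,\bar F)+Z_b-\delta .$$
By Lemmas 3.4 and 3.5, with probability $1-o(1)$ every $A_b$ averages at least $1-2\delta-o(1)$ on every large rectangle. In that event, all the $A_b$ are tests.

Next let $Q=\sum_b\langle F_bA_b\rangle$, which lies in $[0,K]$. We have $\nu_b(P,F)\le\nu_b(P,\bar F)+F-\bar F+\delta$ at every pair, so
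$$\mathbb EQ\le\langle\bar e\rangle+\langle F-\bar F\rangle+2\delta .$$
We can therefore fix a choice of batches for which all the $A_b$ are tests and $Q\le\mathbb EQ+\delta$.

**The description.** Describe $P$ and the labels, with length $o(N)$. Then describe the batches in order, using Lemma 3.2 with the test $A_b$ for batch $b$. Over the $4k^2$ reducers, the quantities $s+t$, $st$ and $w$ of that lemma sum to $2kr$, $k^2\langle F\rangle$ and $k^2Q$, respectively. Hence the total length $\ell$ satisfies
$$\ell/N\le2\rho-\langle F\rangle+Q+16\eta+o(1)\le2\rho-\langle\bar F\rangle+\langle\bar e\rangle+17\eta .$$
Average (3) over all pairs, and use $\langle\lambda\rangle\le\langle\bar F\rangle+\delta$. This gives
$$\frac\ell N+c_1\langle\ln\bar a\rangle\le2\rho+c_1\ln\rho-c_1+\Bigl(\frac{c_1}\rho-1\Bigr)\langle\bar F\rangle+18\eta+\frac{38}L .$$
By (2), $\langle\bar F\rangle\le\rho$, and so
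$$\frac\ell N+c_1\langle\ln\bar a\rangle\le\rho+c_1\ln\rho+18\eta+\frac{38}L. \tag{6}$$

**The union bound.** Call the sample $\omega_1,\dots,\omega_{m_1}$ *typical* if, for every $P\in\mathcal P$, the sample average of $\ln\bar a$ is at most $\langle\ln\bar a\rangle+\delta$. Since $\ln\bar a$ is bounded and $|\mathcal P|=e^{o(N)}$, Hoeffding's inequality shows that the sample is typical with probability $1-o(1)$.

For our fixed schema, the indicator that the sample is both typical and covered is at most
$$\exp\bigl(m_1(\langle\ln\bar a\rangle+\delta)\bigr)\prod_{i=1}^{m_1}\frac{\mathbf 1_U(\omega_i)}{\bar a(\omega_i)} .$$
The factors in the product are independent. By Lemma 3.4, each has mean at most $\langle a/\bar a\rangle+\delta\le1+\delta$. By (6), the probability of this event is thus at most
$$\exp\bigl(m_1(\langle\ln\bar a\rangle+2\delta)\bigr)\le e^{-\ell}\exp\bigl((\rho+c_1\ln\rho+\varepsilon/2)N\bigr).$$
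Sum over schemas using Kraft's inequality, and apply Markov's inequality. ∎

### 3.6 From Counting to Replication Rate

**Theorem 3.7.** *Suppose that $k\to\infty$, $m=o(n^2)$ and $c\ge2.2$, and draw $m$ independent uniform pairs. With probability $1-o(1)$, every schema covering them has rate at least $k-(1+o(1))\sigma(c)k$. If also $c/k\to\infty$, then with probability $1-o(1)$ every such schema has rate at least $k-(\frac12+o(1))k/c$.*

*Proof.* It suffices to consider normal schemas. Fix a small $\varepsilon>0$. We apply Proposition 3.1 to the first $m_1$ pairs and then expose the others.

**The first bound.** Let $\rho=\rho(c/(1+2\varepsilon))$. Since $\rho(2.2)>0.72$, we have $\rho\ge0.7$. By (2), a schema of rate at most $\rho k$ covers the remaining pairs with probability at most $\rho^{m-m_1}$. The expected number of schemas that survive is at most
$$\exp\bigl((\rho+c\ln\rho+\varepsilon)N\bigr)=\exp\bigl((1-2\rho)\varepsilon N\bigr)=o(1).$$
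Finally, $1-\rho\le(1+2\varepsilon)\sigma(c)$, because $c\sigma(c)$ is increasing.

**The second bound.** Taking $\rho=1$, at most $e^{(1+\varepsilon)N}$ normal schemas cover the first $m_1$ pairs. One that leaves at least $(1+3\varepsilon)n^2/c$ pairs of $X\times Y$ uncovered survives with probability at most $\exp(-(1+3\varepsilon)(1-c_1/c)N)$. So with probability $1-o(1)$, every normal solution leaves fewer than $(1+3\varepsilon)n^2/c$ pairs uncovered.

Let $r_v$ be the number of reducers receiving input $v$. Let $X_0$ and $Y_0$ consist of the inputs with $r_v<k$. Each such input belongs to at least $(k-r_v)q$ uncovered pairs. Hence $|X_0|,|Y_0|\le n_0$, where $n_0=\lfloor2kn/c\rfloor$.

The set $B=(X_0\times Y_0)\setminus U$ is determined by $X_0$, $Y_0$, and the indices of the reducers that receive each of their members. Each member has at most $\sum_{j\le k}\binom{4k^2}{j}\le(4ek)^k$ choices of indices. The number of possibilities for $B$ is therefore at most
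$$\bigl((en/n_0)^{n_0}(4ek)^{kn_0}\bigr)^2=e^{o(N)},$$
because $k/c\to0$ and $(\ln c)/c\to0$. A fixed set of at least $\varepsilon n^2/c$ pairs contains no output with probability at most $e^{-\varepsilon N}$. Thus, with probability $1-o(1)$, every normal solution also has $|B|<\varepsilon n^2/c$.

Now count the uncovered pairs at the members of $X_0\cup Y_0$. Only the pairs in $B$ are counted twice, so
$$2nq(k-r)\le q\sum_{v\in X_0\cup Y_0}(k-r_v)\le(1+4\varepsilon)n^2/c .$$
This gives $k-r\le(1+4\varepsilon)k/(2c)$. ∎

If some of the random pairs coincide, we may add outputs to reach exactly $m$, which cannot lower the optimal rate. Theorems 2.1 and 3.7 together prove Theorem 1.1.

## 4 Conclusions

Under the assumptions of Theorem 1.1, Algorithm D achieves the best possible worst-case saving over the all-pairs algorithm, both for $c=o(k)$ and for $c/k\to\infty$. It does so although only the inputs in $X$ choose their reducers. Letting both sides choose offers more schemas, but for $c\ge2.2$ their overlap cancels the advantage.

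We have not determined the constant for $c<2.2$, and we do not claim that 2.2 is the smallest value at which the formula holds. When $c=\Theta(k)$, our bounds on the saving still differ by a factor of two. The case $m=\Theta(n^2)$ is also outside our results.
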